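# Kuhn–Tucker Conditions for Continuous Alphabet Channels with Side Information: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fozunbal, McLaughlin, and Schafer characterized the capacity-achieving measures of a cost-constrained channel with side information at the receiver by Kuhn–Tucker conditions. We derive this characterization from the monotonicity of the chord slopes of $t\ln t$, and we obtain each Lagrange multiplier as an infimum of ratios. The proof uses no topology, no semicontinuity of the divergence, and no separation theorem. We assume a countably generated output $\sigma$-algebra, finite mutual information for each admissible input, and one input that meets the cost constraints strictly. Strict feasibility and complementary slackness are implicit in the original statement, which is false without either.

We also give a short proof of the accompanying theorem on sequential weak* continuity of the mutual information. It applies when the channel has a density $f$, with respect to a probability measure, that is continuous in the input and has $f\ln f$ uniformly integrable. The second integrability hypothesis of the original theorem is not needed.

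## 1 Introduction

We study the input measures that achieve the capacity of a continuous alphabet channel whose receiver has side information. Fozunbal, McLaughlin, and Schafer developed a framework for this problem in [1] and applied it to multiple antenna channels in [2]. Its main theorem is a Kuhn–Tucker characterization of these measures [1, Thm. 4.3]. The derivation there rests on weak* compactness, weak* continuity of the mutual information [1, Thm. 3.3], a Lagrange multiplier theorem, and Gateaux differentiation. We reprove both the characterization and the continuity theorem without using any result of [1].

Conditions of this type are classical for finite alphabets [3] and for the amplitude-constrained Gaussian channel [4]. Versions for abstract alphabets appear in [5], [6], [7], and [8], so our contribution to the characterization is the proof. The shortest earlier route we know is the saddle point argument of [7, Ch. 5] followed by Lagrange duality. It combines three tools: the identity that splits an average divergence into a mutual information and an output divergence, the lower semicontinuity of the divergence, and the existence of a separating hyperplane. For a single constraint, Kostina and Verdú [8, App. A] replace semicontinuity by an expansion of the divergence and a separate argument for absolute continuity.

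The saddle point argument is brief once its three tools are granted. Our proof needs none of them. We integrate over the input first, so that the mutual information becomes the integral of a nonnegative Jensen gap. The difference quotients of this gap are monotone at every output point. One application of monotone convergence then gives both necessity and sufficiency, with no prior check that the divergences involved are finite. The multipliers are written down one at a time.

Known proofs of continuity split the mutual information into two entropies or divergences and treat the terms separately. They do so through convergence theorems for unbounded integrands [1], [10], or through semicontinuity, as in [11]. We instead clip the channel density inside the Jensen gap. The clipped functional is continuous by the definition of weak* convergence and bounded convergence, and one chain of inequalities bounds the error uniformly.

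Several ingredients come from earlier work. The Jensen gap expression is a standard rearrangement, and the value of the directional derivative is well known; see, e.g., [4] and [9]. Csiszár applied monotone convergence to chord slopes of $t\ln t$ in his study of information projections [12]. The construction of the multipliers is the one-dimensional step from the proof of the Hahn–Banach theorem. Uniform approximation by continuous functionals is used for quantum entropies in [13].

The paper is organized as follows. Section 2 fixes the model. Section 3 treats the concavity and continuity of the mutual information. Section 4 proves the characterization, which depends only on Sections 3.1 and 3.2. Section 5 concludes. Appendix A states the measurability theorem we use and gives three counterexamples concerning the hypotheses.

## 2 Setup

Let $X$, $Y$, and $V$ be measurable spaces of inputs, outputs, and side information. The side information has law $R$ and is independent of the input. After the state is averaged over its conditional law $Q_v$, the channel is a probability kernel $W_{Q_v}(\cdot|x)$ from $X\times V$ to $Y$.

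We assume that the $\sigma$-algebra of $Y$ is countably generated, as it is for $\mathbb R^n$, $\mathbb C^n$, and every separable metric space. This serves only to provide jointly measurable densities, which the integral formula for the mutual information in [1, (6)] presupposes. Logarithms are natural, and division by $\ln 2$ converts the results to bits.

For a probability measure $P$ on $X$, we write $Ph=\int h\,dP$. The integration is always in $x$, with any other variables held fixed. Thus $PW_{Q_v}$ is the output measure given $v$. Define

$$d_P(x)\triangleq\int D\big(W_{Q_v}(\cdot|x)\,\|\,PW_{Q_v}\big)\,dR,\qquad I(P)\triangleq Pd_P .$$

Then $I(P)$ is the mutual information, denoted by $I(P,W_{Q_v}|R)$ in [1]. Given a measurable cost $g:X\to[0,\infty)^k$ and $\Gamma\in\mathbb R^k$, the admissible inputs and the capacity are

$$\mathscr P_{g,\Gamma}(X)\triangleq\{P: Pg_i\le\Gamma_i,\ i=1,\dots,k\},\qquad C\triangleq\sup_{P\in\mathscr P_{g,\Gamma}(X)}I(P).$$

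## 3 An analytical treatment

In this section, we express the mutual information as an integrated Jensen gap and read off the properties needed for capacity analysis.

### 3.1 Mutual information

Let $\varphi(t)=t\ln t$, with $\varphi(0)=0$. For $t\ge0$ and $s>0$, let

$$\ell(t,s)\triangleq\varphi(t)-\varphi(s)-\varphi'(s)(t-s)=t\ln\frac ts-t+s\ \ge 0 .$$

Put $\ell(0,0)=0$, and $\ell(t,0)=\infty$ for $t>0$. Two probability measures with densities $a$ and $b$ with respect to $T$ have divergence $\int\ell(a,b)\,dT$, since the linear terms cancel.

Let $T_v$ be a probability kernel from $V$ to $Y$, and let $\mu(dy,dv)=T_v(dy)R(dv)$. We call a measurable $f:X\times Y\times V\to[0,\infty)$ a *channel density under $P$* if

$$W_{Q_v}(dy|x)=f(x,y,v)\,T_v(dy)\qquad\text{for }(P\times R)\text{-a.e. }(x,v).$$

In that case $Pf$ is a density of $PW_{Q_v}$ for $R$-a.e. $v$. In particular, $Pf$ is finite $\mu$-a.e.

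Any two inputs $P_o$ and $P$ of finite mutual information have a common channel density. Indeed, take $T_v=\frac12(P_oW_{Q_v}+PW_{Q_v})$. Finiteness forces $W_{Q_v}(\cdot|x)\ll T_v$ almost everywhere under both $P_o\times R$ and $P\times R$, and we let $f$ be the Radon–Nikodym derivative (Theorem A.1).

For a common channel density, Tonelli's theorem gives

$$Pd_{P_o}=\int P\,\ell(f,P_of)\,d\mu .\tag{1}$$

When $P_o=P$, the linear term of $\ell$ averages to zero, and we obtain

$$I(P)=\int \operatorname{Ent}_P f\,d\mu,\qquad \operatorname{Ent}_Pf\triangleq P\varphi(f)-\varphi(Pf)\ \ge0 .\tag{2}$$

### 3.2 Concavity

The following lemma describes the mutual information along a segment of input measures. It contains the only passage to the limit in the proof of the characterization.

**Lemma 3.1.** *Let $I(P_o)$ and $I(P)$ be finite, and let $P_\theta=(1-\theta)P_o+\theta P$. As $\theta$ decreases from $1$ to $0$, the quotient*

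$$J(\theta)\triangleq\frac{I(P_\theta)-(1-\theta)I(P_o)}{\theta}$$

*starts at $I(P)$, never decreases, and tends to $Pd_{P_o}\in[0,\infty]$.*

*Proof.* Take a common channel density $f$, which is then also a channel density under every $P_\theta$. Put $p=Pf$ and $q=P_of$. By (2), the quantities $p$, $q$, $P\varphi(f)$, and $P_o\varphi(f)$ are finite $\mu$-a.e., and $J(\theta)$ is the $\mu$-integral of

$$\frac{\operatorname{Ent}_{P_\theta}f-(1-\theta)\operatorname{Ent}_{P_o}f}{\theta}
=P\varphi(f)-\varphi(q)-\frac{\varphi(q+\theta(p-q))-\varphi(q)}{\theta}.\tag{3}$$

At $\theta=1$, this is $\operatorname{Ent}_Pf\ge0$. The last fraction is a chord slope of a convex function of $\theta$, so (3) does not decrease as $\theta\downarrow0$.

Where $q>0$, the limit is $P\varphi(f)-\varphi(q)-\varphi'(q)(p-q)=P\ell(f,q)$. Where $q=0$, expression (3) equals $P\varphi(f)-p\ln(\theta p)$. This tends to $\infty$ if $p>0$ and vanishes if $p=0$, so the limit is again $P\ell(f,q)$. Monotone convergence and (1) complete the proof. $\square$

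### 3.3 Continuity

In this subsection, $X$ is a topological space with its Borel $\sigma$-algebra. As in [1], $P_n\xrightarrow{w^*}P$ means that $P_nh\to Ph$ for every bounded continuous $h$, and weak* continuity is understood along sequences.

**Theorem 3.1.** *Let $T$ be a probability measure on $Y$, and let $\mu=T\times R$. Suppose that $W_{Q_v}(dy|x)=f(x,y,v)T(dy)$, where $f$ is jointly measurable and continuous in $x$. Let $\mathscr P_A(X)$ be a collection of input measures such that*

$$\varepsilon(c)\triangleq\sup_{P\in\mathscr P_A(X)}\int P\big[\varphi(f)\,1_{\{f>c\}}\big]\,d\mu\ \to\ 0\quad\text{as }c\to\infty .\tag{4}$$

*Then $I$ is bounded and weak\* continuous on $\mathscr P_A(X)$.*

*Proof.* Fix $c\ge e$ with $\varepsilon(c)<\infty$, and put

$$u=\min(f,c),\qquad h=f-u,\qquad I_c(P)=\int\operatorname{Ent}_Pu\,d\mu .$$

The functions $u$ and $\varphi(u)$ are bounded and continuous in $x$. Hence $P_n\xrightarrow{w^*}P$ implies $\operatorname{Ent}_{P_n}u\to\operatorname{Ent}_Pu$ pointwise and boundedly. Thus $I_c$ is bounded and weak* continuous, and it suffices to show that $I_c\to I$ uniformly on $\mathscr P_A(X)$.

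Let $\Delta_s(t)=\varphi(s+t)-\varphi(s)$ for $s,t\ge0$. Since $u=c$ wherever $h>0$, we have, $\mu$-a.e.,

$$\operatorname{Ent}_Pf-\operatorname{Ent}_Pu=P\Delta_c(h)-\Delta_{Pu}(Ph).$$

By convexity of $\varphi$, the increment $\Delta_s(t)$ is nondecreasing in $s$ and convex in $t$. Also, $\Delta_0(t)=t\ln t\ge-\sqrt t$. As $0\le Pu\le c$, it follows that

$$-\sqrt{Ph}\ \le\ \Delta_0(Ph)\ \le\ \Delta_{Pu}(Ph)\ \le\ \Delta_c(Ph)\ \le\ P\Delta_c(h).$$

Therefore $0\le\operatorname{Ent}_Pf-\operatorname{Ent}_Pu\le P\Delta_c(h)+\sqrt{Ph}$. Because $c\ge e$, both $\Delta_c(h)$ and $h$ are at most $\varphi(f)1_{\{f>c\}}$. Integrating, and using (2) and the Cauchy–Schwarz inequality, we obtain

$$0\le I(P)-I_c(P)\le\varepsilon(c)+\sqrt{\varepsilon(c)}\qquad\text{for all }P\in\mathscr P_A(X).$$

The right-hand side tends to zero by (4). $\square$

Theorem 3.1 contains [1, Thm. 3.3], because hypothesis (a) there gives both (4) and the continuity of $f$. We have not used hypothesis (b), the uniform integrability of $f(\cdot,y,v)$ for each $(y,v)$. Nor have we used continuity in $(y,v)$ or closedness of $\mathscr P_A(X)$. The normalization of $T$ is implicit in [1], whose Definition A.2 concerns probability measures. Example A.3 shows that an infinite $T$ cannot be allowed.

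## 4 Capacity analysis

We now apply these properties to the capacity-achieving measures.

### 4.1 Existence and uniqueness

**Proposition 4.1.** *Under the hypotheses of Theorem 3.1, $I$ attains its maximum on $\mathscr P_A(X)$ if this collection is nonempty and sequentially weak\* compact. For any channel as in Section 2, if $P_o$ and $P$ attain a finite maximum of $I$ on a convex collection, then $P_oW_{Q_v}=PW_{Q_v}$ for $R$-a.e. $v$.*

*Proof.* For the first assertion, take a convergent subsequence of a maximizing sequence. For the second, maximality gives $J(\frac12)\le J(1)$ in Lemma 3.1. The values of (3) at $\theta=\frac12$ and $\theta=1$ must then agree $\mu$-a.e. Since $\varphi$ is strictly convex, $p=q$ $\mu$-a.e. $\square$

### 4.2 Characterization

We first construct the multipliers. A function $F$ on a convex set, with values in $(-\infty,\infty]$, is called *affine* if $F((1-\theta)a+\theta b)=(1-\theta)F(a)+\theta F(b)$ for $0<\theta<1$.

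**Lemma 4.1.** *Let $F:K\to(-\infty,\infty]$ and $G_1,\dots,G_k:K\to\mathbb R$ be affine on a convex set $K$. Suppose that all $G_i$ are negative at some common point, and that $F\le0$ wherever all $G_i\le0$. Then $F\le\sum_i\gamma_iG_i$ on $K$ for some $\gamma\in[0,\infty)^k$.*

*Proof.* For a single constraint $G$, take

$$\gamma=\inf\{F(b)/G(b): G(b)<0\}\in[0,\infty).$$

Then $F\le\gamma G$ wherever $G\le0$. If $G(a)>0>G(b)$, mix $a$ and $b$ with weights proportional to $1/G(a)$ and $-1/G(b)$. The mixture has $G=0$, and hence $F\le0$. This says that $F(a)/G(a)\le F(b)/G(b)$. Taking the infimum over $b$ gives $F(a)\le\gamma G(a)$.

For $k>1$, apply this case to $G_1$ on the convex set $\{G_2\le0,\dots,G_k\le0\}$ to obtain $\gamma_1$. Then apply induction to $F-\gamma_1G_1$ and $G_2,\dots,G_k$. $\square$

We can now prove the main result, which identifies the capacity value and the capacity-achieving measures together.

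**Theorem 4.1 (Kuhn–Tucker conditions).** *Suppose that $I(P)<\infty$ for every $P\in\mathscr P_{g,\Gamma}(X)$, and that some input satisfies $Pg_i<\Gamma_i$ for all $i$. Let $P_o\in\mathscr P_{g,\Gamma}(X)$ and $B\in\mathbb R$. Then $I(P_o)=C=B$ if and only if there exists $\gamma\in[0,\infty)^k$ such that*

$$\gamma\cdot(P_og-\Gamma)=0\tag{5}$$

*and*

$$\forall x\in X,\qquad\int D\big(W_{Q_v}(\cdot|x)\,\|\,P_oW_{Q_v}\big)\,dR-\gamma\cdot g(x)\ \le\ B-\gamma\cdot\Gamma,\tag{6}$$

*with equality $P_o$-almost everywhere.*

*Proof.* Write $d=d_{P_o}$ for the integral in (6).

*Necessity.* Let $I(P_o)=C=B$. If $P$ is admissible, so is $P_\theta$, and thus $J(\theta)\le(C-(1-\theta)C)/\theta=C$. Lemma 3.1 gives

$$Pd\le C\qquad\text{for all }P\in\mathscr P_{g,\Gamma}(X).$$

Apply Lemma 4.1 on the set of inputs with finite costs, with $F(P)=Pd-C$ and $G_i(P)=Pg_i-\Gamma_i$. This set contains every point mass, and at the point mass $\delta_x$ the conclusion is (6).

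The slack in (6), namely $C+\gamma\cdot(g-\Gamma)-d$, is nonnegative. Its $P_o$-integral is $\gamma\cdot(P_og-\Gamma)\le0$. Hence (5) holds and the slack vanishes $P_o$-a.e.

*Sufficiency.* Integrating the equality in (6) against $P_o$ and using (5), we get $I(P_o)=B$. For every admissible $P$, Lemma 3.1 and (6) give

$$I(P)\le Pd\le B+\gamma\cdot(Pg-\Gamma)\le B .$$

Thus $C=B$. $\square$

Taking $B=C$ gives [1, Thm. 4.3]. That theorem assumes a continuous cost with compact sublevel sets and a real-valued, weak* continuous mutual information. Of these hypotheses we retain only measurability and finiteness.

Two conditions in Theorem 4.1 are absent from the printed statement in [1], although both belong to its derivation. Condition (5) is part of [1, Lem. 4.2]. Strict feasibility is a hypothesis of the multiplier theorem [14, p. 217] on which that lemma relies. It holds whenever $g$ vanishes at some point and all $\Gamma_i>0$, as for the moment constraints of [2]. Examples A.1 and A.2 show that the printed statement is false if either condition is omitted. Without strict feasibility, Lemma 3.1 still shows that an admissible $P_o$ is optimal if and only if $Pd_{P_o}\le I(P_o)$ for every admissible $P$.

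## 5 Conclusion

We proved the Kuhn–Tucker characterization for channels with side information at the receiver, assuming a countably generated output $\sigma$-algebra, finite mutual information on the admissible inputs, and strictly feasible constraints. Once the mutual information is written as an integrated Jensen gap, the proof consists of one monotone limit and one infimum for each constraint. Clipping the density in the same expression yields the weak* continuity theorem, with an explicit uniform error bound and one integrability hypothesis in place of two.

# Appendix

## A Preliminaries and examples

### A.1 Measurable densities

Besides elementary convexity and integration theory, the proofs use only Doob's measurable form of the Radon–Nikodym theorem.

**Theorem A.1.** *Let the $\sigma$-algebra of $Y$ be countably generated, and let $\alpha_w$ and $\beta_w$ be probability kernels from a measurable space to $Y$. There is a jointly measurable, finite $f\ge0$ such that $\alpha_w(dy)=f(w,y)\beta_w(dy)$ for every $w$ with $\alpha_w\ll\beta_w$.*

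*Proof.* See [15, Thm. V.58] for the case in which absolute continuity holds for all $w$. In general, that case provides jointly measurable densities $a$ and $b$ of the two kernels with respect to their average. Take $f=a/b$ where $b>0$, and $f=0$ elsewhere. $\square$

The same densities show that $D(\alpha_w\|\beta_w)$ is measurable in $w$, so $d_P$ and $I(P)$ are well defined.

### A.2 Necessity of the hypotheses

The following channels have no side information. The first two have finite alphabets and positive costs, so they meet all the compactness and continuity assumptions of [1].

**Example A.1 (Strict feasibility).** Take the noiseless channel on $\{0,1\}$, with $g(x)=1+x$ and $\Gamma=1$. The only admissible input is $P_o=\delta_0$, which therefore achieves $C=0$. However, $d_{P_o}(1)=\infty$, so (6) fails for every $\gamma$.

**Example A.2 (Complementary slackness).** Add to the noiseless binary channel a third input $*$ that produces a uniform output bit. Let $g(0)=g(1)=2$, $g(*)=1$, and $\Gamma=\frac32$. Every input $P_o$ with uniform output has $d_{P_o}=(g-1)\ln2$. It therefore satisfies (6) with equality everywhere, for $\gamma=\ln2$ and $B=\frac12\ln2$. The input with masses $\frac14,\frac14,\frac12$ on $0,1,*$ also satisfies (5), so $C=B$. The input $\delta_*$ is admissible and has uniform output, but $I(\delta_*)=0<C$.

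**Example A.3 (Reference measure).** Take the real additive Gaussian channel with unit noise variance, and let $T$ be Lebesgue measure. Then $f$ is continuous and $f\le1$, so (4) holds over the collection of all inputs. The mutual information is unbounded on this collection.

## References

[1] M. Fozunbal, S. W. McLaughlin, and R. W. Schafer, "Capacity analysis for continuous alphabet channels with side information, Part I: A general framework," arXiv:cs/0411011, 2004.

[2] M. Fozunbal, S. W. McLaughlin, and R. W. Schafer, "Capacity analysis for continuous alphabet channels with side information, Part II: MIMO channels," arXiv:cs/0411012, 2004.

[3] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[4] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, vol. 18, pp. 203–219, 1971.

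[5] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indagationes Mathematicae (Proceedings)*, vol. 77, pp. 101–115, 1974.

[6] B. Nakiboğlu, "The Augustin capacity and center," arXiv:1803.07937, 2018.

[7] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[8] V. Kostina and S. Verdú, "Channels with cost constraints: Strong converse and dispersion," arXiv:1401.5124, 2014.

[9] M. Cheraghchi and J. Ribeiro, "Structural results and improved upper bounds on the capacity of the discrete-time Poisson channel," arXiv:1801.02745, 2018.

[10] J. Fahs and I. Abou-Faycal, "On the finiteness of the capacity of continuous channels," *IEEE Transactions on Communications*, vol. 64, no. 1, 2016.

[11] M. E. Shirokov and A. S. Holevo, "Lower semicontinuity of the entropic disturbance and its applications in quantum information theory," arXiv:1608.02203, 2016.

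[12] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, pp. 146–158, 1975.

[13] A. S. Holevo and M. E. Shirokov, "Mutual and coherent informations for infinite-dimensional quantum channels," arXiv:1004.2495, 2010.

[14] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[15] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B: Theory of Martingales*. North-Holland, 1982.
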